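# Material recovery by non-negative underapproximation without the disjoint sparsity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix underapproximation (NMU) decomposes a hyperspectral image by repeatedly subtracting a rank-one matrix lying below the residual. For images with $r$ materials and one material per pixel, Gillis and Plemmons showed that each material is extracted alone if the residual spectra have disjoint sparsity patterns at every step. We prove recovery results that assume nothing about the residuals. For such images with generic spectra, and any choice of Karush–Kuhn–Tucker points, the last factor containing a material either is that material alone or uses a single band. If the spectra are also positive and there are more than $2^{r-2}$ bands, the supports of the factors determine all materials. Both statements are sharp. For uniformly random spectra, materials of equal area, and optimal steps, every material is extracted alone with probability tending to one as the number of bands grows. Finally, for quantitatively independent spectra and nearly optimal steps, every material is approximated by one of the first $2^r-1$ factors, even with some noise, mixing, and corrupted pixels and bands. The tolerated perturbation is very small, but does not depend on the size of the image.

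## 1 Introduction

A hyperspectral image with $m$ pixels and $n$ bands is a non-negative $m\times n$ matrix $M$. In the linear mixing model, $M\approx UV^T$, where the columns of $V\ge0$ are the spectra of $r$ materials and the columns of $U\geq 0$ show where these materials lie. Non-negative matrix factorization [1] estimates all materials at once. NMU [2] computes one factor at a time: starting from $R=M$, it solves

$$\min_{x\ge0,\;y\ge0}\|R-xy^T\|_F^2\quad\text{such that}\quad xy^T\le R,\tag{1}$$

replaces $R$ with $R-xy^T$, and repeats.

Gillis and Plemmons [3] analyzed this recursion in the ideal case, where each pixel contains one material. Their Theorem 1 implies that every column of $U$ eventually appears as a factor, provided that at each step the zero set of no residual spectrum is contained in that of another. This leaves three questions.

1. The hypothesis concerns residuals that are unknown in advance. What is recovered without it?
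2. For random spectra, the hypothesis is supported by a heuristic calculation about the first step. Can it be proved for all steps?
3. What happens in the nonideal case, which Ref. 3 leaves for further research?

Later work on NMU added sparsity and spatial priors [4, 5] and developed other solvers [6]. To our knowledge, Theorem 1 of Ref. 3 is still the strongest recovery result for the recursion. Biggs, Ghodsi, and Vavasis [7] proved that the optimum of a different rank-one objective identifies a topic in a text model where the topics have nearly disjoint vocabularies. Algorithms designed for pure pixels, such as successive projection [8], have much better noise bounds than ours. Our subject is what NMU itself recovers.

The proofs in Ref. 3 use only the optimality of $x$ for fixed $y$ and of $y$ for fixed $x$. The Karush–Kuhn–Tucker (KKT) conditions are stronger, and in Sec. 2 we express them as a conservation law. In Sec. 3, we use this law to answer the first question for generic spectra (Theorem 1) and show that the answer is sharp (Theorem 2). We then answer the second question for uniform entries, materials of equal area, optimal steps, and $n\to\infty$ (Theorem 3). In Sec. 4, we prove approximate recovery of all materials for quantitatively independent spectra (Theorem 4). This holds for arbitrary KKT points in the ideal case, and for nearly optimal steps under small perturbations of it.

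Two tools come from earlier work. Logarithmic variables were used for rank-one underapproximation by Levin [9]; see also Refs. 2 and 3. The scaling argument in Lemmas 3 and 4 is the classical existence and uniqueness argument for matrix balancing [10].

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and denote the standard unit vectors by $e_i$. The columns of $U$ and $V$ are $u_i$ and $v_i$. The $j$th row of $V$, viewed as a vector in $\mathbb R^r$, is $v^j$. For $E\subseteq[r]\times[n]$, $P(E)$ is the set of non-negative $r\times n$ matrices with support exactly $E$. A set of positions is also regarded as a bipartite graph on rows and columns. For an $m\times n$ matrix, $\|R\|^2=\|R\|_F^2/(mn)$. Throughout, $r\ge2$ and $N=2^r-1$.

## 2 NMU

### 2.1 Stationary Points

Let $(x,y)$ be feasible for Eq. (1), with $xy^T\ne0$, and let $R'=R-xy^T$. We call $(x,y)$ *stationary* if it satisfies the KKT conditions. That is, there is a matrix $\Lambda\ge0$, supported on the zeros of $R'$, such that

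$$(R'-\Lambda)y\le0,\qquad (R'-\Lambda)^Tx\le0,\tag{2}$$

with equality on $\operatorname{supp}(x)$ and $\operatorname{supp}(y)$, respectively. These are the fixed-point equations of the Lagrangian algorithm of Refs. 2 and 3.

**Lemma 1.** *Every local minimizer with $xy^T\neq0$ is stationary. Every stationary point satisfies*

$$x_p=\min_{j\in\operatorname{supp}(y)}\frac{R_{pj}}{y_j}\quad\forall p,\qquad y_j=\min_{p\in\operatorname{supp}(x)}\frac{R_{pj}}{x_p}\quad\forall j.\tag{3}$$

*Proof.* Suppose that row $p$ of $R'$ has no zero in $\operatorname{supp}(y)$. Then $((R'-\Lambda)y)_p>0$, and increasing $x_p$ slightly improves the objective. Columns are symmetric. Hence Eq. (3) holds at stationary points and at local minimizers.

At a local minimizer, restrict the problem to the positive variables. The direction $(-x,-y)$ strictly decreases every product $x_py_j$, so the Mangasarian–Fromovitz condition holds. This gives multipliers on $\operatorname{supp}(x)\times\operatorname{supp}(y)$. If $x_p=0$, put a large multiplier on a zero $(p,j)$ of $R'$ with $y_j>0$. This enforces the inequality for row $p$ and affects no other condition. Do the same for the columns with $y_j=0$. ∎

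A *stationary run* subtracts stationary factors $x^{(t)}y^{(t)T}$, $t=1,2,\dots$, until the residual vanishes. An *optimal run* subtracts global minimizers. These exist by compactness and are nonzero when the residual is nonzero. Optimal runs are therefore stationary.

### 2.2 Reduction in the Ideal Case

**Assumption 1.** *$V\in\mathbb R_+^{n\times r}$, and $U\in\{0,1\}^{m\times r}$ has exactly one nonzero entry in each row and no zero column.*

The ideal case is $M=UV^T$. Let $w_i$ be the fraction of pixels containing material $i$, and let $\omega=\min_iw_i$. For an $r\times n$ matrix $B$, set

$$\|B\|_w^2=\|UB\|^2=\frac1n\sum_{i,j}w_iB_{ij}^2 .$$

A *step* from $A\in\mathbb R_+^{r\times n}$ is a decomposition $A=z+B$ with $z=dy^T$ and $d,y,B\ge0$. Its *type* is $(S,T,F)$, where

$$S=\operatorname{supp}(d),\qquad T=\operatorname{supp}(y),\qquad F=\{(i,j)\in S\times T: B_{ij}=0\}.$$

A step with $z\neq0$ is *admissible* if it has the following two properties.

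- **(Z)** Every row of $B$ has a zero in $T$, and every column of $B$ has a zero in $S$.
- **(C)** Some matrix $f\ge0$ supported on $F$ has the same row sums and column sums as the matrix $g_{ij}=w_iB_{ij}z_{ij}$.

Property (Z) and the form of the residuals in the next lemma are from Refs. 2 and 3. Property (C) is the conservation law.

**Lemma 2.** *In a stationary run on $UV^T$, we have $x^{(t)}=Ud^{(t)}$, and the residuals are $UB^{(t)}$, where $B^{(0)}=V^T$ and each step $B^{(t-1)}=d^{(t)}y^{(t)T}+B^{(t)}$ is admissible. The sets $S_t$ are distinct, so the run has at most $N$ steps.*

*Proof.* By induction and Eq. (3), $x^{(t)}$ is constant on the pixels of each material, and (Z) holds. Set

$$f_{ij}=\frac{z_{ij}}m\sum_{p\in\operatorname{supp}(u_i)}\Lambda_{pj}.$$

The equalities in Eq. (2) give (C). After step $t$, no column is positive on all of $S_t$, so this set cannot recur. ∎

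In an optimal run, each $z$ minimizes $\|A-z\|_w$ over all steps from the current matrix $A$. Conversely, if $z$ is such a minimizer, then $Uz$ solves Eq. (1) for $R=UA$.

Material $i$ is *extracted alone* at step $t$ if $S_t=\{i\}$, that is, if $x^{(t)}$ is a multiple of $u_i$. By (Z), row $i$ of $B^{(t)}$ is then zero.

**Remark 1.** Reference 3 identifies stationarity with Eq. (3), which is weaker than Eq. (2). If $V>0$, then $y=v_i$ and the corresponding $x>0$ satisfy Eq. (3), yet this factor removes material $i$ entirely while mixing it with all the others. Theorem 1(i) below would thus be false under Eq. (3) alone.

## 3 Exact Recovery in the Ideal Case

### 3.1 One Rank-One Factor

By (Z), the graph $F$ of an admissible step has no isolated vertex in $S$ or $T$. We call its type *regular* if $F$ is a forest and, when $|S|,|T|\ge2$, contains no full row $\{i\}\times T$.

We use the following standard facts on semialgebraic sets [11]. A semialgebraic map does not increase dimension, and preserves it if injective. A set with fibers of dimension at most $k$ over a base of dimension $b$ has dimension at most $b+k$. A set of less than full dimension has a closure of measure zero. The empty set has dimension $-\infty$.

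**Lemma 3.** *Fix $E$, a type $(S,T,F)$ with $S\times T\subseteq E$, and a nonempty semialgebraic set $\mathcal B\subseteq P(E\setminus F)$. Let $\mathcal A$ be the set of $A\in P(E)$ having an admissible step of this type with residual in $\mathcal B$. Then*

$$\dim\mathcal A\le\dim\mathcal B+|F|,$$

*and the inequality is strict if the type is not regular.*

*Proof.* We may assume that $F$ has no isolated vertex. The non-negative rank-one matrices with support $S\times T$ form a set $\mathcal Z$ of dimension $|S|+|T|-1$. For $B\in\mathcal B$, let $\mathcal Z(B)$ consist of those satisfying (C). Every element of $\mathcal A$ has the form $B+z$ with $z\in\mathcal Z(B)$, so it suffices to bound $\dim\mathcal Z(B)$.

Let $(S^c,T^c)$, $c=1,\dots,q$, be the components of $F$. For $\theta\in\mathbb R^q$ with $\theta_1=0$, define $z^\theta\in\mathcal Z$ by

$$z^\theta_{ij}=e^{\theta_c-\theta_{c'}}z_{ij}\qquad(i\in S^c,\ j\in T^{c'}).$$

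Consider

$$\varphi_z(\theta)=\sum_{i,j}w_iB_{ij}z^\theta_{ij}=\text{const}+\sum_{c\ne c'}G_{cc'}e^{\theta_c-\theta_{c'}}.\tag{4}$$

All $G_{cc'}$ are positive, because $B$ has no zero between different components. Thus $\varphi_z$ is strictly convex and coercive on $\{\theta_1=0\}$. Moreover,

$$\frac{\partial\varphi_z}{\partial\theta_c}(0)=\sum_{i\in S^c}\sum_jg_{ij}-\sum_{j\in T^c}\sum_ig_{ij}.\tag{5}$$

If $z\in\mathcal Z(B)$, we may replace $g$ with $f$ in Eq. (5). The result is zero because $f$ is supported on $F$, so $0$ is the unique minimizer of $\varphi_z$.

Since $\varphi_{z^\theta}(\cdot)=\varphi_z(\theta+\cdot)$, the matrices $z$ and $z^\theta$ can both belong to $\mathcal Z(B)$ only if $\theta=0$. The semialgebraic map $(z,e^{\theta_2},\dots,e^{\theta_q})\mapsto z^\theta$ is therefore injective on $\mathcal Z(B)\times(0,\infty)^{q-1}$. Hence

$$\dim\mathcal Z(B)\le|S|+|T|-q\le|F|.\tag{6}$$

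The second inequality is strict if $F$ has a cycle.

It remains to treat a forest $F$ containing $\{i\}\times T$, with $|S|,|T|\ge2$ and $\mathcal Z(B)\neq\emptyset$. Every other row of $S$ then meets exactly one edge of $F$, so $|F|=|S|+|T|-1$. Row $i$ of $g$ vanishes, and hence so does row $i$ of $f$. Every column of $T$ must therefore have a zero in $S\setminus\{i\}$: otherwise its sum would be zero in $f$ and positive in $g$.

Deleting row $i$ thus preserves (C) and leaves a graph with $|T|$ components and no isolated vertex. By Eq. (6), the restrictions of the matrices in $\mathcal Z(B)$ to $(S\setminus\{i\})\times T$ form a set of dimension at most $|S|-1$. Restoring row $i$ adds one parameter, so $\dim\mathcal Z(B)\le|S|<|F|$. ∎

### 3.2 All Rank-One Factors

Lemma 3 implies that the residuals of a generic matrix are again generic, given their supports. This replaces the assumption made at each step in Ref. 3.

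**Theorem 1.** *Fix $U$ as in Assumption 1 and a pattern $E$ with no empty row. For every $V^T\in P(E)$ outside a closed set of measure zero, every stationary run on $UV^T$ has the following properties.*

*(i) For each material, the last factor containing it either extracts it alone or has a vector $y^{(t)}$ with a single nonzero entry.*

*(ii) If every $v_i$ has more than $2^{r-2}$ nonzero entries, then two pixels contain the same material if and only if they belong to the same sets $\operatorname{supp}(x^{(t)})$.*

*Proof.* For any pattern $E$, let $\mathcal N(E)$ be the set of matrices in $P(E)$ from which some sequence of admissible steps includes an irregular type. It is semialgebraic, since such sequences have at most $N$ steps.

We show by induction on $|E|$ that $\dim\mathcal N(E)<|E|$, starting from $\mathcal N(\emptyset)=\emptyset$. There are finitely many types for the first step, and each has $F\ne\emptyset$. For an irregular type, apply Lemma 3 with $\mathcal B=P(E\setminus F)$. For a regular type, apply it with $\mathcal B=\mathcal N(E\setminus F)$, if this set is nonempty. In both cases the dimension is less than $|E\setminus F|+|F|=|E|$.

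Now take $V^T$ outside the closure of $\mathcal N(E)$, so that all steps are regular.

(i) After the last step containing $i$, row $i$ is zero. Thus $\{i\}\times T_t\subseteq F_t$, and regularity gives $|S_t|=1$ or $|T_t|=1$.

(ii) Pixels of the same material lie in the same supports by Lemma 2. Conversely, suppose that every $S_t$ contains both or neither of two materials $i\ne k$. For $j\in\operatorname{supp}(v_i)$, let $t(j)$ be the step at which entry $(i,j)$ becomes zero. Then $i,k\in S_{t(j)}$. Entry $(k,j)$ becomes zero at the same step, since a later step reducing it would contain $k$ but not $i$.

If two bands had the same value of $t(j)$, then $F_{t(j)}$ would contain a cycle of length four. So $j\mapsto t(j)$ is injective. The sets $S_t$ are distinct, and only $2^{r-2}$ subsets of $[r]$ contain both $i$ and $k$. Hence $|\operatorname{supp}(v_i)|\le2^{r-2}$, a contradiction. ∎

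The hypothesis of Ref. 3 excludes every inclusion between supports of residual spectra. Part (i) shows that, generically, only a support consisting of one band can prevent a material from being extracted alone. Part (ii) applies even then. It justifies clustering the pixels by intersections and differences of supports, as proposed in Sec. 4.4.3 of Ref. 3. For example, 17 bands suffice for six generic positive spectra, and 65 bands for eight.

### 3.3 Sharpness

A *schedule* is a sequence of types $(S_t,T_t,F_t)$, with patterns $E_0=[r]\times[n]$ and $E_t=E_{t-1}\setminus F_t$, such that:

1. $S_t\times T_t$ is a nonempty rectangle in $E_{t-1}$ that is maximal under inclusion;
2. $F_t$ is a vertex-disjoint union of stars, each with at least one edge, covering $S_t$ and $T_t$;
3. the final pattern is empty.

Any sequence satisfying the first two conditions can be completed to a schedule, because a minimal edge cover of a rectangle is a disjoint union of stars.

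**Lemma 4.** *For every $U$ and every schedule, there is a nonempty open set of matrices $V>0$ for which all optimal runs on $UV^T$ follow the schedule.*

*Proof.* We work backward from $P(\emptyset)=\{0\}$. Consider a type $(S,T,F)$ of the schedule, applied to the pattern $E$, and a nonempty open set $\mathcal O\subseteq P(E\setminus F)$. It suffices to find a nonempty open subset of $P(E)$ from which all optimal steps have this type and end in $\mathcal O$.

Pick $B\in\mathcal O$ and $z\in\mathcal Z$. Replace $z$ with $z^\theta$, where $\theta$ minimizes Eq. (4). The right-hand side of Eq. (5) then vanishes for $c\geq2$, and also for $c=1$ because these quantities sum to zero. On each edge of a star, let $f$ equal the row or column sum of $g$ at the leaf. The sums of $f$ and $g$ agree at the leaves by construction and at the centers by Eq. (5). Thus (C) holds.

Let $A=\lambda z+B$. We claim that $\lambda z$ is the unique optimal factor for large $\lambda$. Any optimal $z'$ satisfies $\|A-z'\|_w\le\|B\|_w$. So, for large $\lambda$, both $z'$ and $\lambda z$ exceed $A/2$ on $S\times T$. By maximality, $z'$ has support exactly $S\times T$. Write

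$$z'_{ij}=\lambda z_{ij}e^{s_{ij}},\qquad s_{ij}=a_i+b_j.$$

Feasibility gives $s_{ij}\le0$ on $F$. The function

$$h(s)=\sum_{(i,j)\in S\times T}w_i\,(A_{ij}-\lambda z_{ij}e^{s_{ij}})^2$$

is strictly convex on the convex region where all $\lambda z_{ij}e^{s_{ij}}>A_{ij}/2$. By (C), its derivative at $0$ in the direction $s$ is

$$-2\lambda\sum g_{ij}(a_i+b_j)=-2\lambda\sum f_{ij}s_{ij}\ge0.$$

Hence $h(s)>h(0)$ unless $s=0$, which proves the claim.

Fix such a $\lambda$ and let $A'\to A$ in $P(E)$. A multiple of $\lambda z$ by a factor tending to one is feasible for $A'$. By compactness and uniqueness, all optimal factors for $A'$ converge to $\lambda z$, and their residuals converge to $B$. For $A'$ near $A$, they therefore have type $(S,T,F')$ with $F'\subseteq F$. By (Z), $F'$ covers $S$ and $T$, which no proper subset of $F$ does. Thus $F'=F$, and the residual lies in $\mathcal O$ for $A'$ close enough to $A$. ∎

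**Theorem 2.** *Fix $U$ as in Assumption 1. Each of the following holds for all optimal runs on a nonempty open set of matrices $V>0$.*

*(i) If $r,n\ge3$: some material is never extracted alone.*

*(ii) If $n\le2^{r-2}$: two materials belong to exactly the same factors.*

*(iii) If $n\ge r!$: the run has $2^r-1$ steps, and only the last $r$ extract single materials.*

*Proof.* By Lemma 4, it suffices to give schedules.

(i) In the first step, use the stars $\{1\}\times\{3,\dots,n\}$, $\{(2,1)\}$, and $\{3,\dots,r\}\times\{2\}$. Column 1 now has support $[r]\setminus\{2\}$, column 2 has support $\{1,2\}$, and the other columns miss row 1. Remove column 1 and then column 2, each of which is a maximal rectangle and a star. Row 1 is now empty and was never extracted alone. Complete the schedule arbitrarily.

(ii) Arrange the subsets of $[r-2]$ in a tree with root $[r-2]$, the parent of a set being obtained by adding its smallest missing element. Index the bands by the nodes of an $n$-node subtree containing the root, and process these nodes in order of decreasing size.

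At node $C$, let $S=C\cup\{r-1,r\}$, and let $T$ consist of $C$ and its descendants. For each child $C\setminus\{k\}$, the bands in the subtree of that child lose row $k$. Band $C$ loses all rows of $S$ not used in this way, including $r-1$ and $r$. These edges form disjoint stars covering $S$ and $T$.

Just before this step, every processed band misses rows $r-1$ and $r$. Every other band has support $C'\cup\{r-1,r\}$, where $C'$ is its highest unprocessed ancestor (possibly itself), and $|C'|\le|C|$. Hence $S\times T$ is a maximal rectangle.

After these $n$ steps, rows $r-1$ and $r$ are empty and have always appeared together. Complete the schedule arbitrarily.

(iii) Give each band an ordering of $[r]$, using every ordering at least once. Process the nonempty sets $S\subseteq[r]$ in order of decreasing size. Let $T$ consist of the bands with current support $S$, and let each of them lose its first remaining row. No support is larger than $S$ at that time, so the rectangle is maximal. Since all orderings occur, each row of $S$ is the center of a star. ∎

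Thus the single-band alternative in Theorem 1(i), the threshold in Theorem 1(ii), and the step bound in Lemma 2 cannot be improved. Part (i) also shows that the hypothesis of Ref. 3 does not hold for almost all $V$.

### 3.4 Random Spectra

We now consider the distribution of $V$ used in Sec. 2.3 of Ref. 3.

**Theorem 3.** *Fix $r$, let $w_1=\dots=w_r$, and let the entries of $V$ be independent and uniform on $[0,1]$. With probability tending to one as $n\to\infty$, every optimal run on $UV^T$ extracts every material alone, and, for all $t\ge1$, no two nonzero rows of $B^{(t)}$ have nested supports.*

*Proof.* Normalize all directions so that $\max_ld_l=1$.

*First factor.* For $b>0$, let

$$\psi_d(b)=\|b\|_2^2-\|b-yd\|_2^2,\qquad y=1/\max_l(d_l/b_l).$$

The first direction maximizes the average of $\psi_d(v^j)$ over the bands. Write $\psi_d(b)=2\int_0^y\sum_ld_l(b_l-sd_l)\,ds$ and $H(s)=\prod_l(1-sd_l)$. For uniform $b$, this gives

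$$\Psi(d):=\mathbb E\,\psi_d(b)=\int_0^1H(s)\sum_ld_l(1-sd_l)\,ds .$$

We have $-H'=H\sum_ld_l/(1-sd_l)$ and $H(1)=0$. At a point with $d_k=0$, it follows that

$$\frac{\partial\Psi}{\partial d_k}=\int_0^1H(s)\Big[1-s\sum_ld_l(1-sd_l)\Big]ds>\int_0^1\big(H+sH'\big)\,ds=0 .$$

So all maximizers of $\Psi$ are positive. The function $\psi_d(b)$ is bounded and continuous in $d$ on a compact set, and hence its sample averages converge uniformly to $\Psi$ [12]. There is therefore a constant $c\in(0,1]$, depending only on $r$, such that with probability tending to one every optimal first direction has all entries at least $c$.

*Next factors.* For $i\neq k$ and $0<\varepsilon\le1$, define the box

$$Q_{ik}(\varepsilon)=\Big\{b\in[0,1]^r:\ b_i\ge\tfrac12,\ \ b_k<\tfrac{c\varepsilon}{8r},\ \ \tfrac{\varepsilon}{8r}\le b_l\le\tfrac{\varepsilon}{4r}\ \ (l\ne i,k)\Big\},$$

and let $\nu(\varepsilon)>0$ be its volume. The first step sets entry $k$ to zero in every band of this box. Put $\varepsilon_1=c$ and $\varepsilon_{t+1}=\min\{\varepsilon_t,\nu(\varepsilon_t)/(128r)\}$. With probability tending to one, each box $Q_{ik}(\varepsilon_t)$ with $t\le N$ contains at least a fraction $\nu(\varepsilon_t)/2$ of the bands. Assume both events.

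Fix $i$. We claim that if none of the first $t$ steps extracts $i$ alone, then each of their directions satisfies

$$\varepsilon_t\,d_i\le\max_{l\ne i}d_l.\tag{7}$$

This holds for $t=1$. Suppose that it holds for $t$. A band $j$ in $Q_{ik}(\varepsilon_t)$ has lost at most $\varepsilon_t/4$ in total outside row $i$. By Eq. (7), it has lost at most $1/4$ in row $i$. Thus

$$B^{(t)}_{ij}\ge\tfrac14,\qquad B^{(t)}_{kj}=0.\tag{8}$$

Suppose that $S_{t+1}\ne\{i\}$ and that step $t+1$ violates Eq. (7) with $\varepsilon_{t+1}$. Then $d_i=1$, all other entries of $d$ are below $\varepsilon_{t+1}$, and $d_k>0$ for some $k\ne i$. By Eq. (8), this step leaves the bands in $Q_{ik}(\varepsilon_t)$ untouched.

Compare it with removing row $i$ alone. The sum of squared errors in row $i$ falls by at least $n\nu(\varepsilon_t)/32$. In the other rows, it rises by at most $2nr\varepsilon_{t+1}\le n\nu(\varepsilon_t)/64$. This contradicts optimality and proves the claim.

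Equation (8) therefore holds for every $k\ne i$ until $i$ is extracted alone. This gives the statement about supports. Since the residual vanishes within $N$ steps, $i$ must be extracted alone. ∎

## 4 Approximate Recovery and the Nonideal Case

We now allow arbitrary areas, deterministic spectra, and perturbed data. We need a quantitative version of the condition that $V$ has full rank.

**Assumption 2.** *$V\in[0,1]^{n\times r}$, and there are $K\ge1$, $\gamma\in(0,1]$, and $\delta>0$ such that, for all unit vectors $h\in\mathbb R^r$ and all $s>0$,*

$$\frac1n\,\big|\{j:|h^Tv^j|\le s\}\big|\le Ks^\gamma+\delta .$$

**Remark 2.** In the following two settings, $K$ and $\gamma$ are fixed while $\delta\to0$ as $n\to\infty$. Neither requires the spectra to have zeros or small entries.

1. The rows $v^j$ are independent, with a common density bounded by $\rho$ on $[0,1]^r$. A slab of half-width $s$ has probability at most $2\rho\sqrt r\,s$, and the empirical frequencies of slabs converge uniformly almost surely [13].
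2. The spectra are linearly independent real-analytic functions from a closed bounded interval to $[0,1]$, sampled on a uniform grid. By compactness, there are $q$ and $c>0$ such that, at every point, every unit combination has a derivative of order at most $q$ of size at least $2c$. The interval then splits into boundedly many pieces, on each of which one such derivative has size at least $c$. If its order is $l\geq1$, the sublevel set on that piece consists of boundedly many intervals of total length $O(s^{1/l})$ [14]. If $l=0$, it is empty for $s<c$. This gives $\gamma=1/q$ and $\delta=O(1/n)$.

### 4.1 Factors That Mix Materials

A step from $A$ with direction $d\ne0$ is *saturated* if $y_j=\min_{k\in S}A_{kj}/d_k$ for all $j$. Here $y=0$ is allowed. Admissible steps are saturated. A step is *$\eta$-optimal* if $\|A-z\|_w^2$ exceeds its minimum by at most $\eta$.

In this subsection, $V$ satisfies Assumption 2, and $B^{(0)}=V^T,B^{(1)},\dots$ is produced by at most $N$ saturated steps. Set $L=2^{r^2+1}K$.

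**Lemma 5.** *At most $L(s^\gamma+\delta)n$ bands $j\in T_t$ satisfy $B^{(t)}_{kj}\le s$ for two different $k\in S_t$.*

*Proof.* Suppose that such a band takes part in $q$ of the first $t$ steps. Each of these steps creates a new zero in its column. The zeros created before step $t$ lie outside $S_t$. So, apart from the two small entries, column $j$ of $B^{(t)}$ has at most $r-q-1$ nonzero entries.

The vector $v^j$ is this column plus a combination of $q$ directions. It is therefore within $2s$ of the span of at most $r-1$ vectors from $\{d^{(1)},\dots,d^{(t)},e_1,\dots,e_r\}$. There are at most $(N+r)^{r-1}\le2^{r^2}$ such spans. Each lies in a hyperplane, to which Assumption 2 applies. ∎

The next lemma says that a factor which mixes material $i$ with another material must leave a definite amount of $i$ behind. For $\alpha,\varepsilon'\in(0,1]$, define

$$s(\alpha)=\Big(\frac{\alpha}{16L}\Big)^{1/\gamma},\qquad\beta(\alpha)=\frac{\omega\,\varepsilon'\alpha^2s(\alpha)}{64}.$$

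**Lemma 6.** *Write $\beta=\beta(\alpha)$ and assume $\delta\le\beta$. Suppose that step $t$, with factor $z=dy^T$, is admissible or $\beta^2$-optimal. If $\frac1n\sum_jz_{ij}\ge\alpha$ and $d_k\ge\varepsilon'd_i$ for some $k\ne i$, then $\frac1n\sum_jB^{(t)}_{ij}>\beta$.*

*Proof.* Write $B=B^{(t)}$ and $s=s(\alpha)$, and suppose that $\frac1n\sum_jB_{ij}\le\beta$.

Since $z\le1$, at least a fraction $\alpha/2$ of the bands have $z_{ij}\ge\alpha/2$. Discard those with $B_{ij}>s$, a fraction at most $\beta/s\le\alpha/8$. Also discard those counted in Lemma 5, a fraction at most $2Ls^\gamma=\alpha/8$. The remaining set $J$ has at least $\alpha n/4$ elements, and $B_{lj}>s$ for all $j\in J$ and $l\in S_t\setminus\{i\}$. Row $k$ alone gives

$$\Gamma:=\frac1n\sum_{j\in J}\sum_{l\ne i}g_{lj}\ \ge\ \frac\alpha4\cdot\omega s\cdot\frac{\varepsilon'\alpha}2=8\beta .\tag{9}$$

Suppose that the step is admissible. For $j\in J$, column $j$ of $f$ is supported in row $i$. By (C),

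$$\Gamma\le\frac1n\sum_jf_{ij}=\frac1n\sum_jg_{ij}\le\beta,$$

which contradicts Eq. (9).

Suppose instead that the step is $\beta^2$-optimal. Multiply $d_l$ by $1+\beta$ for $l\ne i$, and divide $y_j$ by $1+\beta$ for $j\notin J$.

For $j\in J$, the entries $z_{lj}$ with $l\in S_t\setminus\{i\}$ increase by $\beta z_{lj}\le s<B_{lj}$. This preserves feasibility and lowers the objective by at least $\beta\Gamma$. For $j\notin J$, only $z_{ij}$ changes, and it decreases by at most $\beta$. This raises the objective by at most $\frac1n\sum_j(2\beta B_{ij}+\beta^2)\le3\beta^2$. The net improvement is at least $5\beta^2$, a contradiction. ∎

### 4.2 Noise and Mixed Pixels

Two $m\times n$ matrices are *$\delta$-close* if, after deleting at most $\delta m$ rows and $\delta n$ columns, their entries differ by at most $\delta$. This allows small noise and mixing everywhere, arbitrary mixing in a few pixels, and a few corrupted bands. A feasible point of Eq. (1) is *$\delta$-optimal* if $\|R-xy^T\|^2$ exceeds its minimum by at most $\delta$.

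**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\delta\le1$ and $\delta'=C_0\delta^{1/8}$. Let $R\in[0,1]^{m\times n}$ be $\delta$-close to $UA$, where $A\in[0,1]^{r\times n}$, and let $(x,y)$ be $\delta$-optimal for $R$. Then there is a saturated $\delta'$-optimal step $A=z+B$ such that $\|xy^T-Uz\|\le\delta'$ and $R-xy^T$ is $\delta'$-close to $UB$.*

*Proof.* Call the undeleted rows, columns, and entries *good*. The other entries form a fraction at most $2\delta$. Put $\sigma=\sqrt\delta$ and $R'=R-xy^T$. For $a,b\in[0,1]$,

$$ab-2\sigma\le(a-\sigma)_+(b-\sigma)_+\le(ab-\delta)_+ .\tag{10}$$

Represent each rank-one factor by two vectors with entries in $[0,1]$.

Let $\bar d_k$ be the largest $x_p$ over the good pixels of material $k$, or zero if there are none. Then $\bar d_ky_j\le A_{kj}+\delta$ in good columns. Let $A=z+B$ be the saturated step with direction $(\bar d-\sigma)_+$, or with direction $e_1$ if that vector is zero. In the first case, Eq. (10) gives $z_{kj}\ge\bar d_ky_j-2\sigma$ in good columns. In the second case, this inequality is trivial.

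Hence $R'\ge UB-3\sigma$ on good entries. Expanding the square in $R'=UB+(R'-UB)$ yields

$$\|R'\|^2\ge\|B\|_w^2+\|R'-UB\|^2-O(\sigma).\tag{11}$$

Conversely, let $d^*y^{*T}$ be an optimal factor for $A$, with objective value $\mu$. Take $(Ud^*-\sigma)_+$ and $(y^*-\sigma)_+$, and set them to zero on the deleted rows and columns. By Eq. (10), this pair is feasible for $R$, and its residual is at most $U(A-d^*y^{*T})+3\sigma$ on good entries. Therefore

$$\|R'\|^2\le\mu+O(\sigma).\tag{12}$$

Since $\|B\|_w^2\ge\mu$, Eqs. (11) and (12) show that the step is $O(\sigma)$-optimal and that $\|R'-UB\|^2=O(\sigma)$. We also have $\|R-UA\|^2\le3\delta$. Thus $D=xy^T-Uz$ satisfies $\|D\|=O(\delta^{1/4})$.

The matrix $D$ has rank at most two. If $\Pi$ is the orthogonal projector onto its row space, then

$$|D_{pj}|\le\|D^Te_p\|_2\,\|\Pi e_j\|_2,\qquad\sum_j\|\Pi e_j\|_2^2\le2 .$$

Let $\tau=\delta^{1/8}$. By Markov's inequality, all but $\tau m$ rows have $\|D^Te_p\|_2^2\le n\|D\|^2/\tau$, and all but $\tau n$ columns have $\|\Pi e_j\|_2^2\le2/(\tau n)$. On these rows and columns, $|D_{pj}|\le\sqrt2\,\|D\|/\tau=O(\delta^{1/8})$. Since $R'-UB=(R-UA)-D$, the lemma follows. ∎

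### 4.3 Recovery of All Materials

**Theorem 4.** *There is a constant $C=C(r,\gamma)\le(2/\gamma)^{O(2^r)}$ with the following property. Let $0<\varepsilon\le1$, and let $U$ and $V$ satisfy Assumptions 1 and 2 with*

$$\delta\le\Big(\frac{\omega\varepsilon}{2K}\Big)^{C}.$$

*Consider either*

*(a) a stationary run on $UV^T$, or*

*(b) $2^r-1$ successive $\delta$-optimal steps on a matrix $M\in[0,1]^{m\times n}$ that is $\delta$-close to $UV^T$.*

*Then, for every material $i$, there is a step $t\le2^r-1$ with a nonzero factor and*

$$\sin\angle\big(x^{(t)},u_i\big)\le\varepsilon .$$

*In case (a), thresholding $x^{(t)}$ at half its largest entry gives $u_i$ exactly.*

*Proof.* Use $\varepsilon'=\varepsilon\sqrt\omega/4$ in the definition of $\beta$, and set

$$a_0=\tfrac12(4K)^{-1/\gamma},\qquad a_t=\beta(a_{t-1}/2),\qquad\eta=\tfrac14\varepsilon\omega a_N^2 .$$

Note that $a_t\le a_{t-1}/2$. With $\xi=\omega\varepsilon/(2K)\le\frac12$, we have $a_0\geq\xi^{O(1/\gamma)}$ and $a_t\ge\xi^{O(r^2/\gamma)}a_{t-1}^{3/\gamma}$. So a constant $C$ of the stated size ensures that

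$$\delta\le C_0^2\,\delta^{8^{-N}}\le\eta .\tag{13}$$

In case (a), Lemma 2 gives a sequence $B^{(t)}$ of admissible steps. In case (b), apply Lemma 7 repeatedly, with $\delta_0=\delta$ and $\delta_t=C_0\delta_{t-1}^{1/8}$. By Eq. (13), $\delta\le\delta_t\le\eta$ for $t\le N$. We obtain $N$ saturated $\eta$-optimal steps starting from $V^T$, whose factors satisfy

$$\|x^{(t)}y^{(t)T}-Uz^{(t)}\|\le\eta.\tag{14}$$

Fix $i$, and let $\alpha_t=\frac1n\sum_jB^{(t)}_{ij}$. Assumption 2 with $h=e_i$ shows that at least half the entries of $v_i$ exceed $(4K)^{-1/\gamma}$. Thus $\alpha_0\ge a_0$.

The final value of $\alpha_t$ is below $a_N$. Indeed, it is zero in case (a), and also in case (b) if some $S_t$ equals $\{i\}$. Otherwise, only $N-1$ supports are available for $N$ steps, so one is repeated. A saturated step with a repeated support has $z=0$. Comparing that step with the removal of row $i$ gives $\omega\alpha_t^2\le\eta$, and hence $\alpha_N<a_N$.

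Let $t\geq1$ be the first index with $\alpha_t<a_t$. Then

$$\frac1n\sum_jz^{(t)}_{ij}=\alpha_{t-1}-\alpha_t\ge a_{t-1}/2.$$

Since $\delta\le a_t$ and $\eta\le a_t^2$, Lemma 6 with $\alpha=a_{t-1}/2$ forces

$$d^{(t)}_k<\varepsilon'd^{(t)}_i\qquad\text{for all }k\ne i.\tag{15}$$

This proves the thresholding statement. It also gives $\sin\angle(Ud^{(t)},u_i)\le\varepsilon'/\sqrt\omega=\varepsilon/4$, which settles case (a).

In case (b), let $\zeta=\|Uz^{(t)}\|\ge\sqrt\omega\,a_N$, so that $\eta\le\varepsilon\zeta/4$. Projecting Eq. (14) onto the orthogonal complement of $u_i$ gives

$$\sin\angle\big(x^{(t)},u_i\big)\le\frac{\varepsilon\zeta/4+\eta}{\zeta-\eta}\le\varepsilon .\qquad∎$$

## 5 Summary and Further Work

We have replaced the disjoint sparsity assumption on the residuals with assumptions on the data. In the ideal case with generic positive spectra, the supports of any stationary run determine the materials when $n>2^{r-2}$, and this threshold is exact. A material can then fail to appear alone only if its last factor uses a single band. For uniform spectra, equal areas, and optimal steps, the probability of such a failure tends to zero as $n\to\infty$. Under Assumption 2 with small $\delta$, nearly optimal steps recover every material approximately, even for slightly nonideal data.

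Several limitations remain. Theorem 3 gives no rate in $r$, and the exponent in Theorem 4 is doubly exponential in $r$, so these results do not predict practical noise levels. Theorems 3 and 4(b) require optimal or nearly optimal steps, whereas Eq. (1) is NP-hard in general [2]. It would be useful to know whether polynomially many random bands suffice, and whether Theorem 4(b) extends to all stationary points.
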